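# Strategic Tomography: Learning from the Logs of Gamed Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who game a linear classifier move along its normal until they reach its boundary. The record they leave shows where they arrived, but not how far they traveled. The Strategic Perceptron overcomes this by choosing its classifiers with care. We ask what can be learned when somebody else chose them. A learner inherits the labeled, manipulated data collected under $k$ pairwise non-parallel linear classifiers and must publish a new one. The true data lie in a ball of radius $R$ in $\mathbb R^d$ and have margin $\gamma$, and agents move an $\ell_2$ distance of at most $\alpha$. We show that, with unlimited data, the number of past classifiers needed to guarantee small constant error is
$$\Theta\Big(\min\big\{\sqrt{R/\gamma},\ \ d^{1/4}\sqrt{\alpha/\gamma},\ \ (\alpha/\gamma)^{2/3}\big\}\Big).$$
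In particular, any $O((\alpha/\gamma)^{2/3})$ such classifiers suffice, whatever the dimension and the radius, and the exponent $2/3$ is optimal. We also find the exponential rate at which the error falls past this threshold. Finally, we show that $2^{\Omega(\sqrt{\alpha/\gamma})}$ records can be necessary, however many classifiers were used.

## 1 Introduction

In *strategic classification*, individuals see a decision rule and pay to alter their features in order to be accepted [9]. Consider a lender that has used several scoring rules over the years. For each rule it has a *log* of the features that applicants reported and their true outcomes. The lender now realizes that all of these rules were gamed. Can it compute a good rule from the logs, or must it collect new data?

Ahmadi, Beyhaghi, Blum and Naggita [1] identified exactly what gaming destroys. Under $\ell_2$ costs, a slab of width $\alpha$ below the decision boundary collapses onto the boundary. Their Strategic Perceptron replaces a collapsed negative point by a *surrogate* on the far side of the slab. This is sound because the algorithm keeps its weight vector positively correlated with the target, and it is useful because the algorithm places the slab where it wants. A learner who inherits its data has neither advantage.

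Such a learner does have several views of one population. Inside its slab, a log is an X-ray: it shows the population projected along one direction. Finitely many X-rays do not determine a distribution. However, we only need a separator, and a margin is promised. We therefore ask how many X-rays it takes to find one.

**Our Techniques and Results.** The answer is governed by
$$\rho=\min\{R,\ \alpha\sqrt d,\ \alpha\sqrt k\}\qquad\text{and}\qquad X=k\sqrt{\gamma/\rho}.\tag{1}$$

Our algorithm also uses surrogates, but none of them needs to lie on the correct side of the target. We slide the points of every log onto one common hyperplane. The $k$ surrogates of an agent then give $k$ values of a single smooth function, whose value at zero is the agent's true loss, and we extrapolate to zero. The main step is choosing the hyperplane so that this works for arbitrary classifiers, even when the region hidden from all of them is much longer than $\alpha$.

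For the lower bound, we construct two distributions on a $k$-dimensional cube of side $O(k)$. They agree once any one coordinate is deleted. Yet a constant fraction of one lies a unit below all of the other, as measured by the coordinate sum.

Our contributions are the following.

- From the logs of *any* $k$ pairwise non-parallel classifiers, one can learn a linear classifier with error at most $6\cdot2^{-X/90}$. We also give a finite-sample guarantee. See Theorem 1.
- For $d\ge2$ and $k\le\rho/(448\gamma)$, there are $k$ such classifiers whose logs force error $e^{-O(1+X)}$ on every learner. This gives the threshold in the abstract. See Theorem 2 and Corollary 1.
- Under $\ell_1$ costs, even infinitely many non-parallel classifiers may not suffice. See Proposition 1.
- Under $\ell_2$ costs, $2^{\Omega(\sqrt{\alpha/\gamma})}$ records may be needed, already in the plane with $R=\alpha$. There the exponent is tight up to a logarithmic factor. See Theorem 3.

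**Related Work.** The closest work is [1], whose model of agents we use. Shen et al. [19] extend its surrogates to other norms and to maximum-margin algorithms. Balcan and Beyhaghi [2] treat active learning and noise. In these papers, as in [5, 7, 11, 18], the learner selects the classifiers that generate its data. Offline results such as [9, 17, 20] instead start from unmanipulated examples.

Harris et al. [10] use variation among deployed rules as an instrument for causal regression. Vo et al. [21] study off-policy evaluation with strategic agents by means of local disclosure. We know of no earlier bound on the number of gamed classifiers that determine a separator.

Recovering a measure from finitely many projections is a classical problem [8, 12, 14, 15]. It is well known that $k$ X-rays determine the moments of degree less than $k$. Together with the standard use of Chebyshev polynomials (e.g., [13]), this accounts for the term $\sqrt{R/\gamma}$. Our contribution is the two terms that do not involve $R$, and the matching lower bounds.

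Several of our tools have precedents. Extrapolating measurement error to zero is the idea behind SIMEX [6]. Bounding a product of linear forms at a random point is familiar from polarization problems [16]. Our cube distributions are $(k-1)$-wise indistinguishable in the sense of [3]. They are a multivariate relative of polynomials with a high-order zero at $1$ and a dominant constant term [4].

**Organization of the Paper.** Section 2 gives the model and an example. Section 3 presents the algorithm, and Section 4 the matching lower bound. Section 5 concerns the number of records. Section 6 lists open problems.

## 2 Model and Preliminaries

### 2.1 Model

Fix $0<\gamma\le\alpha\le R$, and write $|\cdot|$ for the Euclidean norm. A *population* is a distribution of agents $(z,y)\in\mathbb R^d\times\{\pm1\}$ with $|z|\le R$. We require that, for some unit vector $w^*$ and some $\theta^*\in\mathbb R$,
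$$y(w^*\cdot z-\theta^*)\ge\gamma\quad\text{almost surely.}$$

A *rule* $(w,b)$, with $|w|=1$, accepts $x$ when $w\cdot x\ge b$. Its *slab* is $S=\{z:b-\alpha\le w\cdot z\le b\}$. Acceptance is worth $1$, and movement costs $1/\alpha$ per unit of distance. Thus, as in [1], an agent at $z$ reports
$$x(z)=\begin{cases}z+(b-w\cdot z)\,w,&z\in S;\\ z,&z\notin S.\end{cases}$$
The *log* of the rule is the distribution of $(x(z),y)$, and a *record* is a sample from it.

A *history* is a list of rules $(w_1,b_1),\dots,(w_k,b_k)$ with $w_i\ne\pm w_j$ for $i\neq j$. We write $S_j$ and $x_j(z)$ for their slabs and responses. We put $\sigma=\min_{i\ne j}(1-(w_i\cdot w_j)^2)$, with $\sigma=1$ if $k=1$.

The learner knows $R,\alpha,\gamma$ and the history. It receives either the $k$ logs exactly, or independent records from each. It then publishes a classifier. Its *error* is the probability that a fresh agent, responding to this classifier, receives the wrong label.

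The rule $(w,\theta+\alpha)$ ends up accepting exactly the agents with $w\cdot z\ge\theta$. Our algorithm publishes a rule of this form. Our lower bounds hold for randomized learners, even if they may label fresh agents by an arbitrary function of the true position $z$. We do not optimize constants.

### 2.2 What a Log Reveals

**Observation 1.** A function of $z$ that is constant along lines parallel to $w_j$ takes the same value at $x_j(z)$ as at $z$. Moreover, $x_j(z)\notin S_j$ if and only if $z\notin S_j$, and in that case $x_j(z)=z$.

So every agent is seen exactly under some rule, unless it lies in the *blind region*
$$\mathcal B=\{z:|z|\le R\}\cap S_1\cap\dots\cap S_k .$$

### 2.3 Failure with Two Logs

**Example 1.** Let $\alpha=2$, and take the rules $(e_1,1)$ and $(e_2,1)$ in the plane. Consider two populations, each uniform on four agents.

| | Positive agents | Negative agents |
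|---|---|---|
| $\mathcal P$ | $(1,0),\ (0,1)$ | $(0,0),\ (-1,-1)$ |
| $\mathcal P'$ | $(0,0),\ (1,1)$ | $(-1,0),\ (0,-1)$ |

They are separated by the lines $z_1+z_2=\frac12$ and $z_1+z_2=-\frac12$, respectively. Each rule erases one coordinate. In both populations, the other coordinate is uniform on $\{0,1\}$ for positives and on $\{-1,0\}$ for negatives. The logs therefore coincide. Since the origin has opposite labels, every learner has expected error at least $1/8$ on one of the two.

## 3 Learning from $k$ Logs

In this section we show that enough logs always remove this ambiguity.

**Overview of Algorithm 1.** For each candidate $(w,\theta)$ we estimate $\mathbb E\,F(y(w\cdot z-\theta))$, where $F$ is a smooth upper bound on the zero-one loss. Lemma 1 constructs $F$. Lemma 2 chooses, for each candidate, the hyperplane on which the surrogates lie. Lemma 3 combines the surrogates into functions $\phi_j$ that can be evaluated on log $j$.

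Fix $z_0\in\mathcal B$, or any $z_0$ if $\mathcal B$ is empty.

**Definition 1** (surrogate). Given $v$ with $v\cdot w_j\neq0$, the surrogate of a point $x$ in log $j$ is
$$\tilde x_j(x)=x-\frac{v\cdot(x-z_0)}{v\cdot w_j}\,w_j .$$
This map is constant along lines parallel to $w_j$, so it does not depend on how far the agent moved.

Let $\mathcal N$ consist of the pairs $(w,\theta)$ with $w$ in a $\gamma/(4R)$-net of the unit sphere and $\theta\in\frac\gamma2\mathbb Z\cap[-3R,3R]$. We can take $|\mathcal N|\le(13R/\gamma)^{d+1}$. Since we may assume $|\theta^*|\le R+\gamma$, some member of $\mathcal N$ separates the population with margin $\gamma/2$.

> **Algorithm 1: Extrapolated surrogates**
>
> 1. For each $(w,\theta)\in\mathcal N$, form the functions $\phi_1,\dots,\phi_k$ of Lemma 3.
> 2. Give $(w,\theta)$ the score $\sum_j(\text{average of }\phi_j\text{ over log }j)$.
> 3. Publish $(w,\theta+\alpha)$ for a candidate of least score.

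**Lemma 1.** Let $L=8100\rho$. There is a $C^k$ function $F:\mathbb R\to[0,11^k]$ such that

- $F\ge1$ on $(-\infty,0]$;
- $F\le4\cdot2^{-X/90}$ on $[\gamma/2,\infty)$;
- $|F^{(k)}|\le(59k/L)^k$ everywhere.

*Proof.* Let $C_k$ be the Chebyshev polynomial of degree $k$, and put
$$p(s)=\frac{1+C_k\big(1+(\gamma/2-s)/L\big)}{1+C_k\big(1+\gamma/(2L)\big)} .$$
Then $p\ge0$ for $s\le2L$, and $p\ge1$ for $s\le0$. On $[\gamma/2,2L]$ the numerator is at most $2$. The denominator is at least $\frac12(1+\sqrt{\gamma/L})^k\ge\frac12 2^{X/90}$. Hence $p\le4\cdot2^{-X/90}$ on that interval.

The Chebyshev recurrence gives $|C_k(u)|\le11^k$ for complex $|u|\le5$. So $|p|\le11^k$ within complex distance $L$ of $[-L,2L]$. By Cauchy's estimate, $|p^{(i)}|\le11^k(k/L)^i$ on $[-L,2L]$ for $i\le k$.

Let $\chi$ be the distribution function of the mean of $k+1$ independent uniform variables on $[0,1]$. It is $C^k$. For $i\le k$, its $i$th derivative is $(k+1)^i$ times an $i$th difference of a distribution function, so $|\chi^{(i)}|\le(4k)^i$. Define
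$$F(s)=\chi(-s/L)+p(s)\big(1-\chi(-s/L)-\chi(s/L-1)\big).$$
This function equals $1$ for $s\le-L$ and vanishes for $s\ge2L$. It lies between $1$ and $p$ on $[-L,0]$, and between $0$ and $p$ on $[0,2L]$. This gives the claims about its values. The two cutoffs vary on disjoint intervals, so Leibniz's rule gives
$$|F^{(k)}|\le(4k/L)^k+11^k(5k/L)^k\le(59k/L)^k.\qquad\square$$

**Lemma 2.** Let $w$ be a unit vector such that $a_j=w\cdot w_j\ne0$ for all $j$. There is a vector $v$ for which the numbers $\zeta_j=a_j/(v\cdot w_j)$ are well defined and distinct, and

(a) $|v\cdot(z-z')|^k\prod_j|\zeta_j|\le(23\rho)^k$ for all $z,z'\in\mathcal B$;

(b) $|\zeta_i/(\zeta_i-\zeta_j)|\le16k^4/\sigma$ for all $i\ne j$.

*Proof.* We choose $v$ at random. Let $D=\min\{k,d\}$. The convex hull $Q$ of $\pm w_1,\dots,\pm w_k$ has dimension $r\le D$. Let $V$ be uniform in $Q$, and let $\xi$ be independent and uniform in $[-1,1]$. Every $q\in Q$ satisfies $|q\cdot(z-z')|\le\alpha$ for $z,z'\in\mathcal B$.

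Suppose $h(u):=\max_j|u\cdot w_j|>0$. The density $f$ of $V\cdot u$ is even and has support $[-h(u),h(u)]$. If $r=1$, it is constant there. Otherwise $f^{1/(r-1)}$ is concave there, by Brunn's theorem on parallel sections of a convex body. In both cases $f$ is largest at $0$, and $f(t)\ge f(0)(1-|t|/h(u))^{r-1}$ on its support. Integrating gives $f\le D/(2h(u))$. Therefore, for all real $t$ and all $\tau>0$,
$$\Pr\big[|V\cdot u-t|\le\tau h(u)\big]\le D\tau.\tag{2}$$

We now define $v$, together with positive numbers $\Delta,m_1,\dots,m_k$, so that
$$|v\cdot(z-z')|\le\Delta\ \text{ on }\mathcal B,\qquad \Pr\big[|v\cdot w_j|\le\tau m_j\big]\le\tau,\qquad \Delta^k\prod_j\frac{|a_j|}{m_j}\le(3\rho)^k.\tag{3}$$

*Case 1: $\rho=R$.* Take $v=\xi w+V$, $\Delta=3R$ and $m_j=|a_j|$. The probability bound follows by conditioning on $V$. The other two bounds are immediate.

*Case 2: $\rho=\alpha\sqrt D$.* Let $U$ be the matrix with rows $w_j$, and put
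$$c=\big(UU^{\mathsf T}+\tfrac kDI\big)^{-1}Uw,\qquad v_0=\sum_jc_jw_j .$$
Then $a_j=v_0\cdot w_j+\frac kDc_j$. Each singular value $s$ of $U$ satisfies $s/(s^2+k/D)\le\frac12\sqrt{D/k}$. Hence $|c|\le\frac12\sqrt{D/k}$ and $\sum_j|c_j|\le\frac12\sqrt D$. Take
$$v=\xi v_0+\sqrt D\,V,\qquad \Delta=\tfrac32\rho,\qquad m_j=\max\{|v_0\cdot w_j|,\,1/\sqrt D\}.$$
The first bound in (3) holds because $v\in\frac32\sqrt D\,Q$. For the second, condition on $V$ if $m_j=|v_0\cdot w_j|$. Otherwise condition on $\xi$ and use (2) with $h(w_j)=1$. For the third, note that $|a_j|/m_j\le1+k|c_j|/\sqrt D$. The right side has average at most $3/2$ over $j$, so the AM–GM inequality applies.

We can now prove (a). By (3), each $\max\{0,\ln(m_j/|v\cdot w_j|)\}$ has expectation at most $1$. With probability at least $1/2$, these $k$ variables sum to at most $2k$. Then $\Delta^k\prod_j|\zeta_j|\le(3e^2\rho)^k\le(23\rho)^k$.

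For (b), let $u_{ij}=a_iw_j-a_jw_i$. The identity
$$u_{ij}\cdot w_j-(w_i\cdot w_j)\,(u_{ij}\cdot w_i)=a_i\big(1-(w_i\cdot w_j)^2\big)$$
shows that $h(u_{ij})\ge|a_i|\sigma/2$. In both cases, $|v|\le2\sqrt D$ and the coefficient of $V$ in $v$ is at least $1$. By (2) and a union bound, with probability at least $3/4$ we have $|v\cdot u_{ij}|>h(u_{ij})/(4k^2D)$ for all $i\neq j$. Then the $\zeta_j$ are distinct, and
$$\Big|\frac{\zeta_i}{\zeta_i-\zeta_j}\Big|=\frac{|a_i|\,|v\cdot w_j|}{|v\cdot u_{ij}|}\le\frac{16k^2D^{3/2}}{\sigma}\le\frac{16k^4}{\sigma}.$$
The two events hold together with positive probability. $\square$

**Lemma 3.** For every candidate $(w,\theta)$ there are functions $\phi_1,\dots,\phi_k$, not depending on the population and bounded in absolute value by $(2k/\sigma)^{O(k)}$, such that
$$\Big|\sum_j\phi_j(x_j(z),y)-F\big(y(w\cdot z-\theta)\big)\Big|\le2^{-k}\qquad\text{whenever }|z|\le R,\ y=\pm1.$$

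*Proof.* If $w\cdot w_j=0$ for some $j$, take $\phi_j(x,y)=F(y(w\cdot x-\theta))$ and let the other functions vanish. Otherwise take $v$ from Lemma 2, and define
$$\lambda_j=\prod_{i\ne j}\frac{\zeta_i}{\zeta_i-\zeta_j},\qquad f_j(z,y)=\lambda_j\,F\big(y(w\cdot\tilde x_j(z)-\theta)\big),$$
$$E(z,y)=F\big(y(w\cdot z-\theta)\big)-\sum_jf_j(z,y).$$

First we bound $E$ on the blind region. Fix $z\in\mathcal B$ and $y$, and let
$$g(\zeta)=F\big(y\,(w\cdot z-\theta-\zeta\,v\cdot(z-z_0))\big).$$
By Definition 1, $E(z,y)=g(0)-\sum_j\lambda_jg(\zeta_j)$. This is the error at $0$ of Lagrange interpolation at the nodes $\zeta_j$. The remainder formula and Lemmas 1 and 2 give
$$|E(z,y)|\le\frac{\sup|g^{(k)}|}{k!}\prod_j|\zeta_j|\le\frac{(23\rho)^k(59k/L)^k}{k!}\le\Big(\frac{23\cdot59\,e}{8100}\Big)^k\le2^{-k}.$$

Outside the blind region we can observe $E$ itself. Let $O_j$ be the set of points that lie in $S_1,\dots,S_{j-1}$ but not in $S_j$. Put
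$$\phi_j(x,y)=f_j(x,y)+E(x,y)\,\mathbf 1[x\in O_j].$$
By Observation 1, $\phi_j(x_j(z),y)=\phi_j(z,y)$. For $|z|\le R$, the sum over $j$ is therefore $F(y(w\cdot z-\theta))-E(z,y)\mathbf 1[z\in\mathcal B]$. The bound on $|\phi_j|$ follows from $F\le11^k$ and Lemma 2(b). $\square$

**Theorem 1.** For every history and every population, Algorithm 1 with exact logs has error at most $6\cdot2^{-X/90}$.

There is also an absolute constant $C$ such that, given
$$n\ge(2k/\sigma)^{Ck}\,\varepsilon^{-2}\big(d\ln(2R/\gamma)+\ln(2/\delta)\big)$$
records from each log, its error is at most $6\cdot2^{-X/90}+\varepsilon$ with probability at least $1-\delta$.

*Proof.* Call $\mathbb E\,F(y(w\cdot z-\theta))$ the loss of a candidate. By Lemma 1, the loss bounds the error of the rule $(w,\theta+\alpha)$, and some candidate has loss at most $4\cdot2^{-X/90}$. By Lemma 3, each exact score is within $2^{-k}$ of the loss. The chosen candidate thus has loss at most $4\cdot2^{-X/90}+2\cdot2^{-k}$. Since $X\le k$, the first claim follows.

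An empirical score is an average of $n$ independent terms, each bounded by $k(2k/\sigma)^{O(k)}$. By Hoeffding's inequality and a union bound over $\mathcal N$, with probability at least $1-\delta$ all empirical scores are within $\varepsilon/2$ of the exact ones. This gives the second claim. $\square$

The angles between the rules affect only the number of records. They play no role in the error with exact logs.

## 4 Populations with Identical Logs

In this section we match Theorem 1. We need a signed measure on a grid whose sum along every axis-parallel line is zero. In tomography this is called a *ghost*. The familiar ghost puts alternating signs on the vertices of a cube, as in Example 1. Only a $2^{1-k}$ fraction of its positive mass is at the lowest vertex, whereas we need a constant fraction.

**Overview of the construction.** We multiply a product of bump functions by a function of the coordinate sum, and take a difference in every coordinate. The function of the sum is specified by a power series $G$. The denominator of $G$ cancels, in mean square, the growth caused by the $k$ differences (Lemma 4). Its numerator keeps the lowest $T$ levels nonnegative, except at atypical grid points, which we move upward (Lemmas 5 and 6).

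### 4.1 A Ghost on the Cube

Fix integers $k,T\ge1$, and let $m=\lceil1000k/T\rceil+1$. Put
$$\psi(i)=\tfrac2m\sin^2(\pi i/m)\qquad(0\le i\le m).$$
This is a probability distribution with $\psi(0)=\psi(m)=0$. For $i\in[m]=\{1,\dots,m\}$, define
$$p_i(u)=\psi(i)-u\,\psi(i-1),\qquad q(i)=\frac{\psi(i)+\psi(i-1)}2,\qquad \ell(i)=\frac{\psi(i)-\psi(i-1)}{2q(i)}.$$
Then $q$ is a probability distribution, $\mathbb E_q\ell=0$, and
$$p_i(u)=q(i)\big[(1-u)+\ell(i)(1+u)\big],\qquad\sum_{i=1}^mu^{-i}p_i(u)=0.\tag{4}$$

Let $\eta=(\mathbb E_q\ell^2)^{1/2}\in(0,1]$. We have
$$\eta^2\le\sum_i\big(\sqrt{\psi(i)}-\sqrt{\psi(i-1)}\big)^2\le2\pi^2/m^2,$$
and so $k\eta\le T/200$.

Put $r=(1-\eta)/(1+\eta)$ and $J=u/(1-u)$. The power series
$$(1-3J)^{-T}(1-u)^{-2}\big(1+(1-r)J\big)^k\tag{5}$$
has nonnegative coefficients in $u$. Let $g(u)$ consist of its terms of degree less than $T$. For $t\in[m]^k$, define
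$$G(u)=\frac{g(u)(1-u)^2}{(1-ru)^k},\qquad K_t(u)=G(u)\prod_{j=1}^kp_{t_j}(u).$$
Since $1+(1-r)J=(1-ru)/(1-u)$, we have
$$G\equiv(1-3J)^{-T}(1-u)^{-k}\pmod{u^T}.\tag{6}$$
Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a series. This norm is submultiplicative.

**Lemma 4.** $\sum_{t\in[m]^k}\|K_t\|\le4.7\cdot40^{T-1}$.

*Proof.* Let
$$B(u)=(1-u)+\eta(1+u)=(1+\eta)(1-ru),\qquad M_i=\frac{p_i}{q(i)B},\qquad H_t=(1-u)^2\prod_jM_{t_j}.$$
These functions are analytic on a neighborhood of the closed unit disc. Let the $t_j$ be independent with law $q$. Then
$$\sum_t\|K_t\|\le\|g\|\,(1+\eta)^k\,\mathbb E\|H_t\|.\tag{7}$$

For $|u|=1$, the number $(1-u)(1+\bar u)$ is purely imaginary. So for real $a$,
$$|(1-u)+a(1+u)|^2=|1-u|^2+a^2|1+u|^2.$$
On the unit circle this gives $\mathbb E_q|M_i|^2=1$ and $|B|\ge|1-u|$. Direct differentiation gives $M_i'=2(\ell(i)-\eta)/B^2$. Therefore $\mathbb E_q|(1-u)^2M_i'|^2\le8\eta^2$ on the circle.

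Now differentiate $H_t$ by the product rule, and take $u$ uniform on the circle. Independence and the triangle inequality in $L^2$ give
$$\big(\mathbb E_{t,u}|H_t'(u)|^2\big)^{1/2}\le\sqrt8\,(1+k\eta).$$
By Cauchy–Schwarz and Parseval,
$$\|H_t\|\le|H_t(0)|+\tfrac\pi{\sqrt6}\big(\mathbb E_u|H_t'(u)|^2\big)^{1/2}.$$
Also $\mathbb E|H_t(0)|=(1+\eta)^{-k}\le1$. Hence $\mathbb E\|H_t\|\le4.63(1+k\eta)$, and the right side of (7) is at most $4.63\,e^{T/100}\|g\|$.

If $T=1$, then $g=1$. If $T\ge2$, evaluate (5) at $u=1/7$, where $J=1/6$. Using $1-r\le2\eta$, we get
$$\|g\|\le7^{T-1}\,2^T\,(7/6)^2\,e^{T/600}\le39^{T-1}.$$
Finally, $4.63\,e^{T/100}\,39^{T-1}\le4.7\cdot40^{T-1}$. $\square$

To control signs, put $\beta(i)=\max\{0,\psi(i-1)/\psi(i)-1\}$ for $1\le i<m$, and $\beta(m)=T$. For $i<m$ we have $\beta(i)\le3$, because $\sin(\pi(i-1)/m)\le2\sin(\pi i/m)$. Since $\psi$ is unimodal and $\psi(m)=0$,
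$$\mathbb E_\psi\beta\le\max_i\psi(i)\le2/m.\tag{8}$$

**Lemma 5.** If $\sum_j\beta(t_j)<T$, then the coefficients of $u^0,\dots,u^{T-1}$ in $K_t$ are nonnegative.

*Proof.* No $t_j$ equals $m$. By (6),
$$K_t\equiv(1-3J)^{-T}\prod_j\frac{p_{t_j}}{1-u}\pmod{u^T}.$$
We have $p_i/(1-u)=\psi(i)+(\psi(i)-\psi(i-1))J$. This series has nonnegative coefficients if $\beta(i)=0$, and otherwise it equals $\psi(i)(1-\beta(i)J)$. It remains to consider
$$(1-3J)^{-T}\prod_j\big(1-\beta(t_j)J\big)=\exp\Big(\sum_{n\ge1}\Big(3^nT-\sum_j\beta(t_j)^n\Big)\frac{J^n}n\Big).$$
Its coefficients are nonnegative, since $\sum_j\beta(t_j)^n\le3^{n-1}T$. $\square$

**Lemma 6.** Let $N=1000k/T+4T$. There are finitely supported probability measures $\nu,\nu',\nu_0$ on $[-N,N]^k$ such that

(a) $\nu$ and $\nu'$ agree after any one coordinate is deleted;

(b) the coordinate sum is always at least $3T/4$ under $\nu$, and at least $-T/4$ under $\nu'$;

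(c) $\nu_0$ is symmetric about the origin, and $\nu'\ge\frac25\,40^{1-T}\nu_0$.

*Proof.* For each integer $h$, define a signed measure $\delta_h$ on $[m]^k$ by letting $\delta_h(t)$ be the coefficient of $u^{t_1+\dots+t_k-h}$ in $K_t$. By the second identity in (4), $\delta_h$ sums to zero along every axis-parallel line. Its positive and negative parts therefore have equal mass, and they agree after any coordinate is deleted.

Define the *height* of $t$ to be $\sum_j(t_j+\beta(t_j))-h$. Every point in the support of $\delta_h$ has nonnegative height. If $\delta_h(t)<0$, then Lemma 5 gives $\sum_jt_j-h\ge T$ or $\sum_j\beta(t_j)\ge T$. So the negative part lies at height at least $T$.

Let $A_h$ be the positive mass of $\delta_h$ at height at most $T/4$. When $\sum_jt_j=h$, we have $\delta_h(t)=K_t(0)=\prod_j\psi(t_j)$. By (8) and Markov's inequality,
$$\sum_hA_h\ge\Pr_{t\sim\psi^{\otimes k}}\Big[\sum_j\beta(t_j)\le T/4\Big]\ge0.99.$$
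On the other hand, the positive parts of all the $\delta_h$ have total mass $\frac12\sum_t\|K_t\|\le2.35\cdot40^{T-1}$. Hence, for some $h$ with $\delta_h\neq0$, the mass $A_h$ is at least a $\frac25\,40^{1-T}$ fraction of the positive part. Fix this $h$.

Normalize the negative and positive parts of $\delta_h$, and apply the map $i\mapsto i+\beta(i)$ in each coordinate. This gives probability measures $\mu$ and $\mu'$, respectively, on $[0,N]^k$. They still agree after any coordinate is deleted. The coordinate sum is at least $h+T$ under $\mu$, and at least $h$ under $\mu'$.

Let $\kappa$ be $\mu'$ conditioned on the sum being at most $h+T/4$. Then $\mu'\ge\frac25\,40^{1-T}\kappa$. Take independent $Y\sim\mu$, $Y'\sim\mu'$ and $Z,Z'\sim\kappa$. The laws $\nu,\nu',\nu_0$ of $Y-Z$, $Y'-Z$ and $Z'-Z$ have the stated properties. $\square$

### 4.2 From the Cube to Populations

Let $w^*$ be a unit vector, and let $A:\mathbb R^k\to\mathbb R^d$ be a linear map with
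$$w^*\cdot At=\frac{4\gamma}T\sum_jt_j.\tag{9}$$
Define two distributions of agents, each with a uniformly random label, as follows.

| | Positive agents | Negative agents |
|---|---|---|
| $\mathcal P_A$ | $At,\ t\sim\nu$ | $-At,\ t\sim\nu'$ |
| $\mathcal P'_A$ | $At,\ t\sim\nu'$ | $-At,\ t\sim\nu$ |

**Lemma 7.**

(a) Both distributions are separable with margin $\gamma$.

(b) The errors of any classifier on the two sum to at least $\frac15\,40^{1-T}$.

(c) If a map $f$ is constant along lines parallel to some column of $A$, then $(f(z),y)$ has the same law under both.

*Proof.* By Lemma 6(b), the separators $(w^*,2\gamma)$ and $(w^*,-2\gamma)$ have margin $\gamma$ on $\mathcal P_A$ and $\mathcal P'_A$, respectively. By Lemma 6(c), both distributions contain the image of $\nu_0$ under $A$ with weight $\frac15\,40^{1-T}$. It is labeled negative in $\mathcal P_A$ and positive in $\mathcal P'_A$, which gives (b). Part (c) follows from Lemma 6(a). $\square$

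**Theorem 2.** Let $d\ge2$ and $k\le\rho/(448\gamma)$. There is a history of $k$ rules such that every learner, given the exact logs, has expected error at least
$$\tfrac1{10}\cdot40^{\,1-\lceil335X\rceil}$$
on some population.

*Proof.* Let $T=\lceil335X\rceil$ and $s=\min\{k,\lfloor d/2\rfloor,\lfloor R^2/\alpha^2\rfloor\}$. Then $s\ge\rho^2/(3\alpha^2)$.

Choose $s$ mutually orthogonal planes, with orthonormal bases $(e_i,e_i')$. Distribute the $k$ normals among them, at most $2k/s$ to a plane. In plane $i$, use normals $e_i\cos\varphi+e_i'\sin\varphi$ with distinct angles $\varphi\in[0,\pi/3)$. Give every rule the threshold $\alpha/2$. Put
$$w^*=\frac1{\sqrt s}\sum_{i=1}^se_i,\qquad At=\frac{4\gamma}T\sum_j\frac{t_j}{w^*\cdot w_j}\,w_j.$$
Then (9) holds, and $w^*\cdot w_j>1/(2\sqrt s)$ for all $j$.

For $t\in[-N,N]^k$, the component of $At$ in any one plane has length at most
$$\frac{4\gamma}T\cdot N\cdot\frac{2k}s\cdot2\sqrt s\ \le\ \frac{28\,\alpha\gamma k}\rho\Big(\frac{1000k}{T^2}+4\Big)\ =\ \alpha\Big(\frac{28000X^2}{T^2}+\frac{112\,k\gamma}\rho\Big)\ \le\ \frac\alpha2 .$$
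Thus $|At|\le\alpha\sqrt s/2\le R$, so $\mathcal P_A$ and $\mathcal P'_A$ are populations.

The same bound shows that every agent lies in every slab. Under rule $j$, each agent therefore reports its projection along $w_j$ onto the boundary. By Lemma 7(c), the two populations have the same logs, so the learner's output has the same law under both. Lemma 7(b) completes the proof. $\square$

The obstruction persists when the past rules are fairly accurate. Give the populations above weight $\tau$, and put the remaining mass at $\pm\alpha\sqrt s\,w^*$ with labels $\pm1$. Every past rule then has error $\tau/2$. If $X\le1/335$, no learner can guarantee expected error below $\tau/10$.

**Corollary 1.** Let $d\ge2$, $0<\varepsilon<1$, and
$$k^*=\min\big\{\sqrt{R/\gamma},\ d^{1/4}\sqrt{\alpha/\gamma},\ (\alpha/\gamma)^{2/3}\big\}.$$
If $k\ge(90\log_2(6/\varepsilon))^{4/3}\,k^*$, the exact logs of every history of $k$ rules suffice for error $\varepsilon$. If $k\le335^{-4/3}\,k^*$, some history of $k$ rules forces expected error at least $1/10$.

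*Proof.* By (1),
$$X=\max\Big\{\frac k{\sqrt{R/\gamma}},\ \frac k{d^{1/4}\sqrt{\alpha/\gamma}},\ \Big(\frac k{(\alpha/\gamma)^{2/3}}\Big)^{3/4}\Big\}.$$
In the first case, $X\ge(k/k^*)^{3/4}\ge90\log_2(6/\varepsilon)$, and Theorem 1 applies. In the second, $X\le(k/k^*)^{3/4}\le1/335$. Then $k\gamma/\rho\le X^2<1/448$, and Theorem 2 applies. $\square$

### 4.3 $\ell_1$ Costs

The other cost model of [1] behaves differently. Suppose that moving from $z$ to $x$ costs $\|x-z\|_1/\alpha$. Consider a rule $(w,b)$ in which $w$ has a unique coordinate of largest absolute value. Agents with $b-\alpha\|w\|_\infty\le w\cdot z\le b$ move to the boundary by changing only that coordinate. So there are only $d$ different X-rays.

**Proposition 1.** Under this cost, suppose $\alpha\ge8032\,d^{5/2}\gamma$. Even given the exact logs of all such rules with $b=\alpha\|w\|_\infty/2$, every learner has expected error at least $1/10$ on some population.

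*Proof.* Use Lemma 7 with $k=d$, $T=1$, $w^*=(1,\dots,1)/\sqrt d$ and $At=4\gamma\sqrt d\,t$. Since $N\le1004d$, every agent satisfies $\|z\|_1\le4016\,d^{5/2}\gamma\le\alpha/2$. Hence $|z|\le R$ and $|w\cdot z|\le\alpha\|w\|_\infty/2$. Under each rule, all agents move to the boundary along the same coordinate. The logs agree by Lemma 7(c), and Lemma 7(b) gives the bound. $\square$

## 5 The Number of Records

We return to $\ell_2$ costs. The sample bound in Theorem 1 is exponential in $k$. We now show that exponentially many records can be necessary, even when the logs do determine a good classifier.

**Theorem 3.** Let $d=2$, $R=\alpha$ and $K=\lfloor\sqrt{\alpha/\gamma}/512\rfloor\ge1$. Suppose a learner receives at most $2^{K-1}$ records in total, from any number of rules of the form $((\cos\varphi,\sin\varphi),\alpha/2)$ with $|\varphi|\le\pi/4$. Then its expected error is at least $1/20$ on some population.

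*Proof.* Apply Lemma 7 on the line, with $K$ cube coordinates, $T=1$ and $At=4\gamma\sum_jt_j$. This gives two laws for $(z_1,y)$. Under both,
$$|z_1|\le W:=4016\,\gamma K^2\le\alpha/(24e).$$
Given the label, the two laws of $z_1$ have the same moments of order less than $K$. This follows from Lemma 6(a), because a monomial in $t$ of degree less than $K$ omits a coordinate.

Let $z_2$ be independent of $(z_1,y)$, and distributed as a sum of $K+2$ independent uniform variables on $[-h/2,h/2]$, where $h=\alpha/(2K+4)$. Its density $f$ is $C^K$ and is supported on $[-\alpha/4,\alpha/4]$. The derivative $f^{(K)}$ is $h^{-K}$ times a $K$th difference of a density, so
$$\|f^{(K)}\|_{L^1}\le(2/h)^K\le(12K/\alpha)^K.$$
Adding this coordinate preserves parts (a) and (b) of Lemma 7. Also $|z|\le\alpha/2$, so every agent lies in every slab.

A record from the rule with angle $\varphi$ is determined by $y$ and $z_2-z_1\tan\varphi$. Given $y$, the latter has density $\mathbb E\,f(\,\cdot+z_1\tan\varphi)$. Expand this by Taylor's formula with integral remainder. The terms of order less than $K$ are the same for the two populations. The total variation distance between their records is therefore at most
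$$\frac{W^K\|f^{(K)}\|_{L^1}}{K!}\le\Big(\frac{12eW}\alpha\Big)^K\le2^{-K}.$$

So the learner's outputs under the two populations can be coupled to agree with probability at least $1/2$. By Lemma 7(b), its two expected errors sum to at least $1/10$. $\square$

In the same setting, take $k=O(\sqrt{\alpha/\gamma})$ of these rules with evenly spaced angles, so that $\sigma=\Omega(k^{-2})$. Theorem 1 then achieves any fixed error with $\exp(O(\sqrt{\alpha/\gamma}\,\log(\alpha/\gamma)))$ records. By contrast, a learner that selects its own rules makes only $O((\alpha/\gamma)^3)$ mistakes on these populations [1].

## 6 Conclusions and Open Problems

Data collected under gamed classifiers can be salvaged, provided that the classifiers point in enough different directions. We determined how many directions are needed, up to a constant factor, as a function of $R,\alpha,\gamma$ and $d$. For constant error this number is at most $O((\alpha/\gamma)^{2/3})$. However, inheriting the classifiers can require exponentially more data than choosing them.

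Three questions remain open. First, our sample bounds nearly match in the plane, but we do not know the right exponent in high dimension. Second, Theorem 2 concerns the worst history, and it would be useful to compute the best achievable error for a given one. Third, Algorithm 1 searches a net of size exponential in $d$. Can its guarantee be achieved in time polynomial in $d$ and $R/\gamma$ when $k$, $\sigma$ and $\alpha/\gamma$ are fixed?
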